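# Minimax estimation of the noise level and of the signal distribution in a convolution model with a deterministic signal

Claude

*Autonomous unpublished manuscript*

An orbit of an unknown finite-dimensional dynamical system is observed through an unknown scalar function, in Gaussian noise of unknown level. We construct an estimator of this level which uses no knowledge of the system, and we determine the minimax rate up to a constant in the exponent. The rate is $\exp\{-\Theta(\sqrt{\beta\log n})\}$ for systems of Hölder smoothness $\beta$, and $\exp\{-\Theta(\log n/\log\log n)\}$ for analytic systems. Both are faster than every power of $1/\log n$, whereas the rate for general bounded signals is logarithmic. No hyperbolicity, mixing or ergodicity is assumed, and the lower bounds already hold for doubling maps. The distribution of the signal remains hard to estimate: its minimax Wasserstein rate is $\log\log n/\log n$. This rate, however, is the same whether or not the noise level is known.

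*Keywords:* chaotic time series; cubature; deconvolution; minimax estimation; moment matrices; noise level; semiparametric model

## 1. Introduction

We observe

$$Y_i=x_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

where the $\varepsilon_i$ are independent standard normal variables. Both the signal $x=(x_i)$, with values in $[-1,1]$, and the noise level $\sigma$ are unknown. The level ranges over an interval $\Sigma=[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$.

For independent and identically distributed $x_i$, not necessarily bounded, this model was studied by Matias (2002) and, with stable noise, by Butucea and Matias (2005). The latter bound the Fourier transform of the signal density from below and reach two conclusions. First, the minimax rate for $\sigma$ is logarithmic, and at best $\log\log n/\log n$ over their classes. Second, this rate limits the estimation of the density, however smooth the density is. Related results are due to Meister (2006) and Kim and Sen (2026). For arbitrary bounded sequences, Kotekal (2024) showed that the minimax rate for $\sigma$ is again $\log\log n/\log n$. The obstruction is that the signal can absorb a small independent copy of the noise.

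Faster rates are known when the signal distribution has atoms. Lindsay (1989) and Wu and Yang (2020) treat finite mixtures, and Nguyen et al. (2026) obtain $\exp(-c\log n/\log\log n)$ in the presence of an isolated atom. Dependence also helps. Gassiat et al. (2022) use it to identify the signal under an unknown noise law, with logarithmic rates for the density.

In many physical experiments the signal is a measurement of a deterministic system:

$$x_i=g(\omega_i),\qquad \omega_{i+1}=T(\omega_i).\tag{1}$$

Finding the noise level of such a series is a classical problem of nonlinear time series analysis, usually treated by fitting correlation integrals (Smith 1992; Schreiber 1993; Diks 1996). One cannot simply denoise first, since a chaotic orbit is in general not recoverable under Gaussian noise (Lalley 1999; Lalley and Nobel 2006). Blanke et al. (2003) estimate the invariant density when the noise is known or small, and McGoff et al. (2015) survey the field. For general unknown $T$ and $g$, we know of no guarantee for $\sigma$ better than the logarithmic one given by boundedness. We show that both conclusions of Butucea and Matias are reversed for signals of the form (1).

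Let the state space be $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with the supremum distance, and let $g$ take values in $[-1,1]$. Fix $K\ge\Lambda>1$ and $0<\rho\le1/20$. Regularity is needed only near the orbit. For $|v|_\infty<\rho$, write

$$g_i(v)=g(\omega_i+v),\qquad T(\omega_i+v)=\omega_{i+1}+F_i(v),$$

where $F_i$ is $\mathbb R^d$-valued and $F_i(0)=0$.

***Assumption A.*** *The signal belongs to the class $\mathcal A(\beta)$, $\beta\ge1$, of sequences (1) such that every $F_i$ is $\Lambda$-Lipschitz, and every $F_i$ and $g_i$ has Hölder norm of order $\beta$ at most $K$.*

This norm is the maximum of the supremum norms of the partial derivatives of order less than $\beta$ and of the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of the highest ones.

***Assumption B.*** *The signal belongs to the class $\mathcal B$ of sequences (1) such that every $F_i$ and $g_i$ extends holomorphically to the polydisc of radius $\rho$, on which $F_i$ is $\Lambda$-Lipschitz and $|g_i|\le K$.*

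After rescaling, and for suitable constants, Assumption B covers bounded orbits of the logistic, Hénon and standard maps and of the sampled Lorenz flow, with any analytic observable. No invariant measure is involved, and $g$ need not distinguish the states.

Our method rests on two facts. Consecutive values of a deterministic signal nearly satisfy a polynomial relation of low degree. On the other hand, anything containing a Gaussian component satisfies a Markov-type inequality for polynomials, which rules out such a relation. Together these bound the amount of noise that can be mistaken for signal. Neither the relation nor the dynamics has to be estimated.

Section 2 defines the estimator of $\sigma$ and gives the minimax rates. Section 3 treats the distribution of the signal. Upper bounds are proved in Section 4 and lower bounds in Section 5. Throughout, $\ell=\log n$. The letters $C,c$ denote positive constants which may depend on $\Sigma$ and on the parameters of the class, but not on $n$, $\sigma$ or $x$.

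## 2. Estimation of the noise level

### 2.1. The procedure

For $v\in\mathbb R$, let $H_v=\exp(v\Delta/2)$ act on polynomials in $L$ variables, where $\Delta$ is the Laplacian. We have $H_vH_{v'}=H_{v+v'}$. For $v\ge0$ we have $H_vp(z)=\mathbb E\,p(z+\sqrt v\,\xi)$, with $\xi$ standard normal. Put $x_i^L=(x_i,\dots,x_{i+L-1})$, define $Y_i^L$ likewise, and set

$$P(p)=\frac1{n-L+1}\sum_{i=1}^{n-L+1}p(x_i^L),\qquad M_v(p)=\frac1{n-L+1}\sum_{i=1}^{n-L+1}(H_{-v}p)(Y_i^L).$$

Then $\mathbb E M_{\sigma^2}(p)=P(p)$. Thus $M_v$ removes a noise of variance $v$ from the empirical moments of the blocks. We remove as much as positivity allows:

$$\hat v_{L,m}=\max\{v\in[0,\ell]:\ M_v(f^2)\ge0\text{ for all real polynomials }f\text{ of degree at most }m\}.$$

This set is closed and contains $0$, and by Lemma 2 below it is an interval. Our estimator is defined by

$$\hat\sigma_n^2=\min_{1\le L,m\le\ell^{2/3}}(\hat v_{L,m}+\tau_m),\qquad \tau_m=\ell^8n^{-1/(2m)}.\tag{2}$$

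It depends on none of $d,\beta,\Lambda,K,\rho,\Sigma$. The quadratic forms involved have dimension $\binom{L+m}{m}=n^{o(1)}$, so bisection computes (2) to accuracy $1/n$ in $n^{1+o(1)}$ arithmetic operations.

The principle is that of Butucea and Matias (2005), who increase the trial level until the corrected characteristic function reaches modulus one. For $L=1$, the statistic $\hat v_{L,m}$ is Lindsay's (1989) estimator. Its multivariate form appears in adjusted least squares fitting of an exact hypersurface of fixed degree (Usevich and Markovsky 2016). Here the relation is approximate, it may be arbitrarily singular, and its degree and number of variables grow with $n$.

### 2.2. Rates and optimality

Say that $x$ *satisfies a relation of type* $(L,m,\eta)$ if there is a non-zero real polynomial $q$ in $L$ variables, of degree at most $m$, such that every block $x_i^L$ lies within supremum distance $\eta$ of a real zero of $q$.

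**Proposition 1.** *Let $n\ge n_0(\Sigma)$, $\sigma\in\Sigma$ and $x\in[-1,1]^n$. On an event of probability at least $1-n^{-2}$, we have $\hat\sigma_n\ge\sigma$, and*

$$\hat\sigma_n^2-\sigma^2\le9mL\eta^2+2\tau_m$$

*whenever $x$ satisfies a relation of type $(L,m,\eta)$ with $L,m\le\ell^{2/3}$ and $9mL\eta^2\le1$. In that case,*

$$\{\mathbb E(\hat\sigma_n-\sigma)^2\}^{1/2}\le C(mL\eta^2+\tau_m).$$

For a class $\mathcal F$ of signals, define

$$R_n(\sigma_n,\mathcal F)=\sup_{\sigma\in\Sigma}\sup_{x\in\mathcal F}\{\mathbb E(\sigma_n-\sigma)^2\}^{1/2},\qquad R_n(\mathcal F)=\inf_{\sigma_n}R_n(\sigma_n,\mathcal F),$$

where the infimum is over all estimators. Put $\kappa(h)=-\log(1-e^{-h})$ and $\kappa_0=\kappa(d\log\Lambda)$.

**Theorem 1.** *Under Assumption A,*

$$R_n(\hat\sigma_n,\mathcal A(\beta))\le\exp\Big\{-(1+o(1))\sqrt{\frac{\beta\kappa_0}{d}\log n}\Big\}.$$

*If $\Lambda\ge2$, then for large $n$,*

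$$R_n(\mathcal A(\beta))\ge\exp\{-9\sqrt{\beta\log n}\}.$$

For analytic systems the same estimator has a nearly polynomial rate, and no polynomial rate is possible.

**Theorem 2.** *Under Assumption B,*

$$R_n(\hat\sigma_n,\mathcal B)\le\exp\Big\{-(1+o(1))\frac{\kappa_0}{2d}\,\frac{\log n}{\log\log n}\Big\}.$$

*If $\Lambda\ge2$ and $d\ge2$, then for large $n$,*

$$R_n(\mathcal B)\ge\exp\Big\{-70\,\frac{\log n}{\log\log n}\Big\}.$$

Each lower bound uses the map $T(\omega)=2\omega$ and one observable $g$, which depends on $n$. The bounds therefore remain valid when $T$ and $g$ are revealed and only $\omega_1$ and $\sigma$ are unknown.

### 2.3. Dependence on entropy and dimension

A smooth structure is not essential. For real $h,d>0$, let $\mathcal C(h,d)$ be the class of sequences in $[-1,1]$ whose blocks of length $L$ can be covered by at most $Ke^{hL}\eta^{-d}$ cubes of radius $\eta$, for all $L\ge1$ and $0<\eta\le1$.

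For suitable constants, these classes contain the Lipschitz observations of Lipschitz maps on any compact metric space of finite box dimension. They also contain the outputs of nonlinear filters with exponentially fading memory driven by arbitrary sequences from a finite alphabet. Here we determine the exponent up to an absolute factor.

**Theorem 3.** *For all $h,d>0$ and large $n$,*

$$\exp\Big\{-15\sqrt{\frac{\kappa(h)}d\log n}\Big\}\le R_n(\mathcal C(h,d))\le R_n(\hat\sigma_n,\mathcal C(h,d))\le\exp\Big\{-(1+o(1))\sqrt{\frac{\kappa(h)}d\log n}\Big\}.$$

We do not obtain the exact constants in the exponents. The results are asymptotic, and the penalty $\tau_m$ has not been tuned for samples of practical size.

## 3. Estimation of the signal distribution

In this section, $\mathcal F$ is any of $\mathcal A(\beta)$, $\mathcal B$ and $\mathcal C(h,d)$.

### 3.1. Plug-in density estimator

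Let $\hat\Phi_n(u)=n^{-1}\sum_je^{\mathrm iuY_j}$ and $0<\lambda_n\le\sqrt{\log n}$. The deconvolution kernel estimator with trial level $s$ is

$$\hat f_{n,s}(y)=\frac1{2\pi}\int_{|u|\le\lambda_n/s}e^{-\mathrm iuy}\,\hat\Phi_n(u)\,e^{s^2u^2/2}\,du.$$

**Theorem 4.** *For every $A>0$,*

$$\sup_{\sigma\in\Sigma}\sup_{x\in\mathcal F}\mathbb E\big(\|\hat f_{n,\hat\sigma_n}-\hat f_{n,\sigma}\|_2^2+\|\hat f_{n,\hat\sigma_n}-\hat f_{n,\sigma}\|_\infty^2\big)=o\big((\log n)^{-A}\big).$$

Suppose, for example, that the system has an invariant density which $\hat f_{n,\sigma}$ estimates at a logarithmic rate. The plug-in estimator then has the same rate and the same asymptotic constant. The saturation found by Butucea and Matias (2005) does not occur.

### 3.2. Wasserstein rates and optimality

A general orbit has no density, so for a minimax statement we estimate $\mu_x=n^{-1}\sum_i\delta_{x_i}$ in the Wasserstein distance $W_1$.

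Let $\mathcal P$ be the set of real univariate polynomials of degree at most $\ell/(8\log\ell)$ which are bounded by $1$ on $[-1,1]$. Following the moment projection method of Wu and Yang (2020), take $L=1$ and let $\hat\mu_n$ be a measurable minimizer of

$$\sup_{p\in\mathcal P}\Big|\int p\,d\mu-M_{\hat\sigma_n^2}(p)\Big|$$

over probability measures $\mu$ on $[-1,1]$.

**Theorem 5.** *For large $n$,*

$$\sup_{\sigma\in\Sigma}\sup_{x\in\mathcal F}\mathbb E\,W_1(\hat\mu_n,\mu_x)\le C\,\frac{\log\log n}{\log n}.$$

*If $d\ge2$ and $\Lambda\ge8$, then for any known $\sigma\in\Sigma$,*

$$\inf_{\mu_n}\sup_{x\in\mathcal A(\beta)\cap\mathcal B}\mathbb E\,W_1(\mu_n,\mu_x)\ge c\,\frac{\log\log n}{\log n},$$

*where the infimum is over all estimators.*

By contrast, over all bounded sequences with $\sigma$ unknown, the risk is at least $c(\log\log n/\log n)^{1/2}$; we recall the argument at the end of Section 5. Theorem 5 also shows that the noise level is learned much more accurately than the signal distribution can be.

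## 4. Proofs: upper bounds

For a polynomial $p=\sum p_\alpha z^\alpha$, put $\|p\|=\sum|p_\alpha|$. This norm is submultiplicative, and $|P(p)|\le\|p\|$. If $p$ has degree at most $k$, then $\|\Delta p\|\le k^2\|p\|$, so that

$$\|H_tp\|\le e^{|t|k^2/2}\|p\|.\tag{3}$$

We take $n$ large throughout.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which*

$$|M_{\sigma^2}(p)-P(p)|\le\ell^{2k}n^{-1/2}\|p\|$$

*for all $L\le\ell^{2/3}$, all $k\le\ell/\log\ell$ and all $p$ of degree at most $k$.*

***Proof.*** It suffices to treat the monomials $z^\alpha$ with $\alpha\ne0$. In one variable, $(H_{-\sigma^2}z^j)(y)=\mathbb E(y+\mathrm i\sigma\xi)^j$. At $y=Y_i$, and for $j\le\ell/\log\ell$, this variable has $\mathbb L_\ell$ norm at most $(1+2\sigma\sqrt{\ell j})^j\le\ell^j$. By independence, $(H_{-\sigma^2}z^\alpha)(Y_i^L)$ has $\mathbb L_\ell$ norm at most $\ell^{|\alpha|}$.

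Split the indices $i$ into residue classes modulo $L$. Within each class the blocks are independent. For independent centred variables, the Marcinkiewicz–Zygmund inequality gives $\|\sum V_i\|_{\mathbb L_\ell}\le C\sqrt\ell\,(\sum\|V_i\|_{\mathbb L_\ell}^2)^{1/2}$. Hence

$$\|M_{\sigma^2}(z^\alpha)-P(z^\alpha)\|_{\mathbb L_\ell}\le C\sqrt{\ell L/n}\;\ell^{|\alpha|}\le e^{-3}\ell^{2|\alpha|}n^{-1/2}.$$

By Markov's inequality, the bound for this monomial fails with probability at most $e^{-3\ell}=n^{-3}$. There are at most $\ell\,2^{\ell^{2/3}+\ell/\log\ell}\le n$ pairs $(L,\alpha)$. □

The next lemma expresses the presence of a Gaussian component through moments alone. The functional $M$ need not come from a measure.

**Lemma 2.** *Let $M$ be a linear functional on polynomials in $L$ variables, with $M(1)=1$ and $M(f^2)\ge0$ whenever $\deg f\le m$. Let $t>0$ and $N=M\circ H_t$. If $\deg f\le m$, then $N(f^2)\ge0$ and*

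$$\sum_{|\alpha|=j}\frac{N((\partial^\alpha f)^2)}{\alpha!}\le\binom mj t^{-j}N(f^2),\qquad 0\le j\le m.\tag{4}$$

*If moreover $t\le1$ and $|N(z^\alpha)|\le2$ for $|\alpha|\le m$, then*

$$\|f\|^2\le(225\,mL^2/t)^m\,N(f^2).\tag{5}$$

***Proof.*** Parseval's identity for the Hermite expansion of $\xi\mapsto f(z+\sqrt t\,\xi)$ reads

$$H_t(f^2)=\sum_\gamma\frac{t^{|\gamma|}}{\gamma!}(\partial^\gamma H_tf)^2.$$

Thus $N(f^2)=\sum_{|\gamma|\le m}w_\gamma$, where $w_\gamma=t^{|\gamma|}M((\partial^\gamma H_tf)^2)/\gamma!\ge0$. The same identity applied to $\partial^\alpha f$ gives

$$\frac{t^{|\alpha|}}{\alpha!}N((\partial^\alpha f)^2)=\sum_{\gamma\ge\alpha}\binom\gamma\alpha w_\gamma.$$

Since $\sum_{|\alpha|=j}\binom\gamma\alpha=\binom{|\gamma|}j\le\binom mj$, we obtain (4).

For (5), put $b^2=(m/t)^mN(f^2)$. The Cauchy–Schwarz inequality for $N$, together with (4), yields

$$N(\partial^\alpha f)^2\le N((\partial^\alpha f)^2)\le(m/t)^{|\alpha|}N(f^2)\le b^2,\qquad|\alpha|\le m.$$

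Let $s_j=\max_{|\alpha|=j}|\partial^\alpha f(0)|$, which vanishes for $j>m$. Applying $N$ to the Taylor expansion of $\partial^\alpha f$ at $0$, we get

$$s_j\le b+2\sum_{r\ge1}s_{j+r}L^r/r!.$$

As $4(e^{1/5}-1)<1$, downward induction gives $s_j\le2b(5L)^{m-j}$. Therefore $\|f\|\le\sum_js_jL^j/j!\le3b(5L)^m$, which implies (5). □

Since $M_{v-t}=M_v\circ H_t$, the lemma shows that the set defining $\hat v_{L,m}$ is an interval.

***Proof of Proposition 1.*** We work on $\mathcal E$, with $L,m\le\ell^{2/3}$. Then $225mL^2\le\ell^3$, and $m^2\tau_m\to0$ uniformly in $m$. Whenever (5) holds with $t\ge\tau_m$, we have

$$\ell^{4m}n^{-1/2}\|f\|^2\le\ell^{-m}N(f^2).\tag{6}$$

First take $t=\tau_m$ and $N=P\circ H_t$. By (3), $|N(z^\alpha)|\le2$ for $|\alpha|\le m$, and $\|H_t(f^2)\|\le2\|f\|^2$ for $\deg f\le m$. Lemma 1 and (6) give

$$M_{\sigma^2-t}(f^2)=M_{\sigma^2}(H_t(f^2))\ge(1-2\ell^{-m})N(f^2)\ge0.$$

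Hence $\hat v_{L,m}\ge\sigma^2-\tau_m$ for every $(L,m)$, and so $\hat\sigma_n\ge\sigma$.

Now let $q$ define a relation of type $(L,m,\eta)$, and put $t=\max(9mL\eta^2,\tau_m)\le1$. Suppose that $\hat v_{L,m}\ge\sigma^2+t$. Then Lemma 2 applies to $M=M_{\sigma^2+t}$, with $N=M_{\sigma^2}$. By Lemma 1, $|N(z^\alpha)|\le2$ for $|\alpha|\le m$, so (6) holds. Using Lemma 1 again,

$$\tfrac12N(f^2)\le P(f^2)\le\tfrac32N(f^2),\qquad\deg f\le m.\tag{7}$$

For each block $z=x_i^L$ there is a vector $u$ with $|u|_2^2\le L\eta^2$ and $q(z+u)=0$. Taylor's formula and the Cauchy–Schwarz inequality give

$$|q(z)|\le\sum_{j=1}^m\Big(\sum_{|\alpha|=j}\frac{(\partial^\alpha q(z))^2}{\alpha!}\Big)^{1/2}\Big(\frac{(L\eta^2)^j}{j!}\Big)^{1/2}.$$

Take the quadratic mean over the blocks, and use (7), (4) and $\binom mj\le m^j/j!$. We obtain

$$P(q^2)^{1/2}\le\sqrt3\,P(q^2)^{1/2}\sum_{j\ge1}\frac{(mL\eta^2/t)^{j/2}}{j!}\le\sqrt3\,(e^{1/3}-1)\,P(q^2)^{1/2}.$$

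The last constant is less than $0.7$, so $P(q^2)=0$. By (7) and (5), $q=0$, a contradiction. Thus $\hat v_{L,m}<\sigma^2+t$, and $\hat\sigma_n^2-\sigma^2\le t+\tau_m$.

The risk bound follows because $\hat\sigma_n^2\le\ell+1$ always holds and $\tau_m\ge n^{-1/2}$. □

We now produce relations by counting dimensions. This is the auxiliary polynomial argument familiar from Bombieri and Pila (1989), applied to rescaled pieces of the dynamics in the manner of Yomdin (1987).

**Lemma 3.** *Fix $h>0$ and $0<\kappa'<\kappa(h)$. Let $m\to\infty$ and $L=\lceil m/(e^h-1)\rceil$. Suppose that the blocks $x_i^L$ lie within distance $\eta$ of the union of the images of $J$ real polynomial maps $\mathbb R^d\to\mathbb R^L$ of degree at most $r$, where*

$$J(mr+1)^d\le\exp\{hL+\kappa'm+o(m)\}.$$

*Then, for large $m$, the signal satisfies a relation of type $(L,m,\eta)$. The case $r=0$ is that of $J$ points.*

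***Proof.*** Requiring $q$ to vanish on one image imposes at most $(mr+1)^d$ homogeneous linear equations on its $\binom{L+m}m$ coefficients. With $\lambda=1/(e^h-1)$, Stirling's formula gives

$$\log\binom{L+m}m=m\Big\{\lambda\log\frac{1+\lambda}\lambda+\log(1+\lambda)\Big\}+o(m)=hL+\kappa(h)m+o(m).$$

So there are more unknowns than equations. □

In the next three proofs, $L$ is chosen as in Lemma 3. The side conditions of Proposition 1 hold for large $n$.

***Proof of Theorem 1 (upper bound).*** Fix $\Lambda_1>\Lambda$, $h=d\log\Lambda_1$ and $\kappa'<\kappa(h)$. Let $s=\rho_0\Lambda_1^{-L}$, where $\rho_0<\rho$ is a small constant. For a given $i$, put

$$f_0(v)=sv,\qquad f_{j+1}=F_{i+j}\circ f_j,\qquad|v|_\infty\le1,$$

and let $a_j$ be the Hölder norm of order $\beta$ of $f_j$.

As long as $a_j\le\rho_0$, we have $a_{j+1}\le\Lambda a_j$ if $\beta=1$, and

$$a_{j+1}\le\Lambda a_j+Ca_j^{\min(\beta,2)}\qquad\text{if }\beta>1.$$

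Indeed, by the chain rule, $\partial^\alpha f_{j+1}$ equals $DF_{i+j}(f_j)\,\partial^\alpha f_j$ plus terms containing at least two derivatives of $f_j$. The factor $DF_{i+j}(f_j)$ has operator norm at most $\Lambda$ and Hölder constant at most $Ca_j^{\min(\beta-1,1)}$.

For small $\rho_0$, induction gives $a_j\le s\Lambda_1^j\le\rho_0$ for $j\le L$. The functions $g_{i+j}\circ f_j$ therefore have Hölder norm at most $C$. On $|v|_\infty\le\delta\le1$, they are within $C\delta^\beta$ of their Taylor polynomials of degree $\lceil\beta\rceil-1$.

Partition the torus into at most $Ce^{hL}\delta^{-d}$ cubes of side at most $s\delta$. Choose one orbit point $\omega_i$ in each cube that the orbit visits. If $\omega_{i'}=\omega_i+sv$ lies in the same cube, with $|v|_\infty\le\delta$, then $x_{i'+j}=g_{i+j}(f_j(v))$ for $0\le j<L$. So Lemma 3 applies with $\delta=e^{-\kappa'm/d}$ and $\eta=C\delta^\beta$.

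Proposition 1 now bounds the risk by

$$Cm^2e^{-2\beta\kappa'm/d}+C\ell^8e^{-\ell/(2m)}.$$

For $m=\lceil\sqrt{d\ell/(4\beta\kappa')}\rceil$, this is $\exp\{-(1+o(1))\sqrt{\beta\kappa'\ell/d}\}$. Finally, $\kappa'$ can be taken arbitrarily close to $\kappa_0$. □

***Proof of Theorem 2 (upper bound).*** Take $h=d\log\Lambda$, $\kappa'<\kappa_0$ and $s=\rho\Lambda^{-L}$, and define $f_j$ as above. The functions $g_{i+j}\circ f_j$, $j<L$, are holomorphic and bounded by $K$ on the unit polydisc, and real at real points. By Cauchy's estimates on complex lines through $0$, they are within $\eta=K2^{-r}$ of their Taylor polynomials of degree $r$ on $|v|_\infty\le1/2$.

Cubes of side at most $s/2$ give $J\le Ce^{hL}$ polynomial maps. Choose $r=\lceil\ell\rceil$ and $m=\lceil d\log\ell/\kappa'\rceil$. Then $(mr+1)^d\le e^{\kappa'm+o(m)}$, and Lemma 3 applies. We have $\eta^2\le K^2/n$ and

$$\tau_m=\exp\{-(1+o(1))\,\kappa'\ell/(2d\log\ell)\}.$$

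Apply Proposition 1 and let $\kappa'$ increase to $\kappa_0$. □

***Proof of Theorem 3 (upper bound).*** Apply Lemma 3 to the centres of a covering with $\eta=e^{-\kappa'm/d}$. Then use Proposition 1 with $m=\lceil\sqrt{d\ell/(4\kappa')}\rceil$, and let $\kappa'$ increase to $\kappa(h)$. □

For each of the three classes, these proofs give a deterministic sequence $\delta_n$ such that

$$0\le\hat\sigma_n^2-\sigma^2\le\delta_n\ \text{ on }\mathcal E,\qquad\delta_n=o(\ell^{-A})\ \text{ for every }A.\tag{8}$$

***Proof of Theorem 4.*** Put $U=\lambda_n/\sigma$ and $\chi_s(u)=e^{s^2u^2/2}1_{|u|\le\lambda_n/s}$, so that $\chi_s\le\sqrt n$. By (8), on $\mathcal E$,

$$|\chi_{\hat\sigma_n}(u)-\chi_\sigma(u)|\le\chi_\sigma(u)\big(C\ell\delta_n+1_{|u|\ge U(1-C\delta_n)}\big).$$

Since $\mathbb E|\hat\Phi_n(u)|^2\le e^{-\sigma^2u^2}+1/n$, we have $\chi_\sigma(u)^2\,\mathbb E|\hat\Phi_n(u)|^2\le2$. Plancherel's identity gives

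$$\mathbb E\big(\|\hat f_{n,\hat\sigma_n}-\hat f_{n,\sigma}\|_2^2\,1_{\mathcal E}\big)\le CU(\ell^2\delta_n^2+\delta_n).$$

On $\mathcal E$ the difference has spectrum in $[-U,U]$. Its squared supremum norm is therefore at most $U/\pi$ times its squared $\mathbb L_2$ norm, and $U\le C\sqrt\ell$.

Off $\mathcal E$, we use $\hat\sigma_n^2\ge n^{-1/2}$ to bound both squared norms by $C\ell n^{3/2}$. This event has probability at most $n^{-2}$. □

***Proof of Theorem 5 (upper bound).*** Let $k=\lfloor\ell/(8\log\ell)\rfloor$ and $t=\hat\sigma_n^2-\sigma^2$, and work on $\mathcal E$. Supremum norms are taken on $[-1,1]$. A polynomial of degree at most $k$ satisfies $\|p''\|_\infty\le k^4\|p\|_\infty$, by Markov's polynomial inequality. Expansion in Chebyshev polynomials gives $\|p\|\le3^{k+1}\|p\|_\infty$.

For $p\in\mathcal P$, it follows from (8) that $\|H_{-t}p-p\|_\infty\le e^{tk^4/2}-1\le\ell^{-2}$. Since $M_{\hat\sigma_n^2}(p)=M_{\sigma^2}(H_{-t}p)$, Lemma 1 yields

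$$\Big|M_{\hat\sigma_n^2}(p)-\int p\,d\mu_x\Big|\le\ell^{-2}+2\cdot3^{k+1}\ell^{2k}n^{-1/2}\le2\ell^{-2}.$$

Hence the integrals of $p$ under $\hat\mu_n$ and $\mu_x$ differ by at most $4\ell^{-2}$.

By Jackson's theorem, a 1-Lipschitz function vanishing at $0$ is within $C/k$ of an element of $2\mathcal P$. Thus $W_1(\hat\mu_n,\mu_x)\le C/k$ on $\mathcal E$. Off $\mathcal E$, the distance is at most $2$. □

## 5. Proofs: lower bounds

### 5.1. Prerequisites

**Lemma 4.** *Let $X$ and $X'$ be random vectors in $\mathbb R^w$ with the same moments up to total degree $k$, and let $\xi$ be an independent standard normal vector. The $\mathbb L_1$ distance between the densities of $X+\sigma\xi$ and $X'+\sigma\xi$ is at most*

$$\sum_{j>k}\frac{\mathbb E|X|_2^j+\mathbb E|X'|_2^j}{\sigma^j\sqrt{j!}}.$$

***Proof.*** We may assume that the sum is finite. The density of $\mathcal N(z,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$ is $\sum_\alpha z^\alpha\mathrm{He}_\alpha(y/\sigma)/(\sigma^{|\alpha|}\alpha!)$, where the $\mathrm{He}_\alpha$ are the Hermite polynomials. The part with $|\alpha|=j$ has $\mathbb L_2$ norm $|z|_2^j/(\sigma^j\sqrt{j!})$, which also bounds its $\mathbb L_1$ norm. Average over $X$ and over $X'$, and subtract. The parts with $j\le k$ cancel. □

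Call a random vector $\zeta$ with finitely many values in $[-2\sqrt k,2\sqrt k]^w$ a *$(w,k)$-rule* if it has the standard normal moments up to total degree $k$. The $k$-point Gauss–Hermite quadrature is a $(1,k)$-rule, and concatenating independent rules gives a rule.

By Carathéodory's theorem applied to the vector of moments, the support of any $(w,k)$-rule contains the support of another one with at most $\binom{w+k}k$ points. This is the classical reduction of Tchakaloff (1957).

**Lemma 5.** *Let $k$, $w$ and $a>0$ depend on $n$, with $k\to\infty$, $w=O(k)$, and $n(Ca\sqrt k)^k\to0$ for every constant $C$. Let $\zeta$ be a $(w,k)$-rule. If $\mathcal F$ contains the zero sequence and all concatenations of values of $a\zeta$, then $R_n(\mathcal F)\ge ca^2$ for large $n$.*

***Proof.*** The assumption implies $a\sqrt k\to0$. We compare two hypotheses. Under the first, $\sigma=\sigma_-$ and the signal is a concatenation of independent copies of $a\zeta$. Under the second, $\sigma^2=\sigma_-^2+a^2$ and the signal is zero.

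Apply Lemma 4 with level $\sigma_-$, $X=a\zeta$ and $X'\sim\mathcal N(0,a^2I)$. We have $|X|_2\le2a\sqrt{kw}$, $\mathbb E|X'|_2^j\le a^j(w+j)^{j/2}$ and $j!\ge(j/e)^j$. The two laws of one block of observations are therefore within distance $(Ca\sqrt k)^k$.

There are at most $n$ independent blocks, so the total variation distance between the laws of the sample tends to zero. Every test then has error probabilities summing to at least $1-o(1)$. The two noise levels differ by at least $a^2/(2\sigma_+)$, and the result follows. □

### 5.2. Construction

We encode a rule in the binary digits of an initial condition. Let $k\ge5$, $w=12k+5$ and $D=2w$. Since $\binom{w+k}k\le(14e)^k\le2^{6k}$, there is a $(w,k)$-rule $\zeta$ with at most $2^{6k}$ values.

A *codeword* is the marker $01110$ followed by $6k$ pairs, each equal to $01$ or $10$. It has length $w$. Fix a map $z$ from the $2^{6k}$ codewords onto the support of $\zeta$.

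Let $b_1b_2\cdots$ be a concatenation of codewords $c_1,c_2,\dots$. The marker occurs in it exactly at the beginnings of the codewords. If $i=(j-1)w+p$ with $1\le p\le w$, the word $b_i\cdots b_{i+D-1}$ therefore determines both $p$ and $c_{j+1}$. Define $G$ on this word to be the $p$th coordinate of $z(c_{j+1})$, and put $G=0$ on words of length $D$ which never arise in this way. Then $|G|\le2\sqrt k$.

Consider the signals

$$x_i=a\,G(b_i\cdots b_{i+D-1}).\tag{9}$$

They include all concatenations of values of $a\zeta$. We also allow $b=0101\cdots$, which contains no marker and gives the zero signal.

Put $\theta_i=\sum_{j\ge0}b_{i+j}2^{-j-1}$, so that $\theta_{i+1}=2\theta_i$ modulo $1$. In all these sequences, runs of zeros have length at most $2$ and runs of ones have length at most $3$. Hence

$$1/8\le\theta_i\le15/16.\tag{10}$$

It remains to write (9) in the form (1). We take $T(\omega)=2\omega$ and ignore any unused coordinates.

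### 5.3. Signals in the class $\mathcal A(\beta)$

***Proof of Theorem 1 (lower bound).*** Regard $G$ as a step function on the circle, through the first $D$ binary digits. Let $g$ be the convolution of $aG$ with a fixed smooth probability density rescaled to have support in $[-2^{-D-4},2^{-D-4}]$.

By (10) applied to $\theta_{i+D}$, the point $\theta_i$ is at distance at least $2^{-D-4}$ from the ends of its dyadic interval of length $2^{-D}$. So $g(\theta_i)$ equals (9).

The Hölder norm of $g$ is at most $Ca\sqrt k\,2^{\beta D}$. With $a=2^{-\beta D}/k$, it is at most $1$ for large $k$, and all the signals (9) belong to $\mathcal A(\beta)$.

Take $k=\lceil\sqrt{\ell/(16\beta)}\rceil$. Since $D=24k+10$ and $24\log2>16$, for every $C$ we eventually have

$$n(Ca\sqrt k)^k\le n\,2^{-24\beta k^2}\to0.$$

Lemma 5 applies. Finally, $\log(1/a^2)=(12\log2+o(1))\sqrt{\beta\ell}$, and $12\log2<9$. □

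### 5.4. Signals in the class $\mathcal B$

***Proof of Theorem 2 (lower bound).*** A non-constant analytic function cannot be constant on an interval, so we use a second coordinate to cancel the remote digits exactly. Put $\omega_i=(\theta_i,\theta_{i+D})$. This is an orbit of the doubling map of $\mathbb T^2$, and

$$\theta_i-2^{-D}\theta_{i+D}=\sum_{j=0}^{D-1}b_{i+j}2^{-j-1}.$$

Identify words of length $D$ with the multiples of $2^{-D}$ in $[0,1)$. Discrete Fourier inversion gives a real trigonometric polynomial $\tilde G$, of degree at most $2^{D-1}$, which interpolates $G$ on this grid. The moduli of its coefficients sum to at most $2^{D+1}\sqrt k$. Set

$$g(\theta,\theta')=a\,\tilde G(\theta-2^{-D}\theta'),\qquad\theta'\in[0,1).$$

Then $g(\omega_i)$ equals (9).

By (10), and since $\rho<1/16$, the function $g$ is holomorphic on the polydisc of radius $\rho$ around each $\omega_i$. There the argument of $\tilde G$ has imaginary part at most $1/10$ in modulus. Thus, for large $k$, $|g|\le a\exp(2^D)$ on these polydiscs and on the torus.

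Take $k=\lfloor(\log\ell)/17\rfloor$ and $a=n^{-2/k}$. As $24\log2<17$, we have $2^D=o(\ell/k)$. Hence $|g|\le1$, and the signals belong to $\mathcal B$. Moreover, $n(Ca\sqrt k)^k=n^{-1}(C\sqrt k)^k\to0$. Lemma 5 applies, with $\log(1/a^2)=(68+o(1))\,\ell/\log\ell$. □

### 5.5. Signals in the class $\mathcal C(h,d)$

***Proof of Theorem 3 (lower bound).*** Write $\kappa=\kappa(h)$. Start from the Gauss–Hermite rule, and alternate concatenation of two independent copies with Carathéodory's reduction. This gives $(2^j,k)$-rules whose supports satisfy

$$S_{j+1}\subset S_j\times S_j,\qquad|S_j|\le\binom{2^j+k}k.$$

We claim that, for large $k$, there is $w=2^J=O(k)$ such that the concatenations of elements of $S_J$ have altogether at most

$$\exp(hL+49\kappa k)\tag{11}$$

distinct blocks of length $L$, for every $L$.

Suppose first that $h<2$. Then $\kappa(h/2)\le\kappa+\log2\le6\kappa$. The identity $\sum_L\binom{L+k}ke^{-hL/2}=e^{(k+1)\kappa(h/2)}$ gives

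$$\log|S_J|\le hw/2+6(k+1)\kappa.$$

Let $w$ be the least power of two which is at least $12(k+1)\kappa/h$, so that $|S_J|\le e^{hw}$. A window of length $L$ has $w$ possible phases and meets at most $L/w+2$ of the concatenated vectors. The number of blocks is thus at most $w\,e^{hL+2hw}$. Since $2hw\le48(k+1)\kappa$, we obtain (11).

Suppose now that $h\ge2$. Put $L_*=k/(e^{h-1}-1)\le5\kappa k$, and let $w$ be the least power of two which is at least $L_*$. From $\binom{L+k}k\le\{e(1+k/L)\}^L$ we get

$$\log\binom{L+k}k-hL\le L\log\frac{1+k/L}{1+k/L_*}.$$

The right-hand side is non-positive for $L\ge L_*$. For $L<L_*$ it is at most $L\log(L_*/L)\le\sqrt{LL_*}$.

Every window splits into aligned dyadic intervals of length at most $w$, with at most two of each length less than $w$. On such an interval of length $2^j$, the signal belongs to $S_j$. The logarithm of the number of blocks is therefore at most

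$$\log w+hL+2\sum_{2^j<L_*}\sqrt{2^jL_*}\le\log w+hL+7L_*,$$

which again gives (11).

Define $a$ by $2a\sqrt k=e^{-49\kappa k/d}$, and multiply the concatenations by $a$. If $\eta\ge2a\sqrt k$, one cube covers all their blocks. Otherwise $\eta^{-d}\ge e^{49\kappa k}$, and (11) gives the required covering. So these signals, and the zero signal, belong to $\mathcal C(h,d)$.

For $k=\lceil\sqrt{d\ell/(48\kappa)}\rceil$, we have $n(Ca\sqrt k)^k\le C^kn^{-1/48}\to0$. Lemma 5 applies, with $\log(1/a^2)=(98/\sqrt{48}+o(1))\sqrt{\kappa\ell/d}$, and $98/\sqrt{48}<15$. □

### 5.6. The signal distribution

***Proof of Theorem 5 (lower bound).*** We use a system which assembles a number out of sight and then displays it. For $s\in\{0,1,2,3\}$, let $I_s$ be the $\rho$-neighbourhood of $[s/4,s/4+1/8]$ in the circle. These four arcs are disjoint. For $\theta\in I_s$ and $u\in[-1/4,3/4)$, put

$$T(\theta,u)=(8\theta,A_s(u)),\qquad g(\theta,u)=u\,1_{s=2},$$

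where

$$A_0(u)=u/2,\qquad A_1(u)=u/2+1/4,\qquad A_2(u)=u,\qquad A_3(u)=0.$$

Any sequence of symbols $(s_i)$ is the itinerary of the initial point $(\sum_{i\ge1}2s_i8^{-i},0)$. The second coordinate stays in $[0,1/2]$, and $T$ and $g$ are affine within distance $\rho$ of each orbit point. All the resulting signals belong to $\mathcal A(\beta)\cap\mathcal B$.

Use cycles of $2w+1$ symbols: first $w$ symbols from $\{0,1\}$, then $w$ copies of the symbol $2$, then the symbol $3$. During one cycle, the signal equals a number $V$ at $w$ times and $0$ at the other times. The number $V$ can be chosen freely in $2^{-w-1}\{0,\dots,J\}$, where $J=2^w-1$. Let $w$ be the least integer for which $J\ge4\ell/\log\ell$.

Let $\pi_0$ and $\pi_1$ be the laws of $2^{-w-1}B$, where $B$ is binomial $(J,1/2)$ conditioned to be even or odd, respectively. Their moments agree up to degree $J-1$, because $\sum_j(-1)^j\binom Jjj^p=0$ for $p<J$. Their supports are at distance $2^{-w-1}$.

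Under hypothesis $r\in\{0,1\}$, draw the numbers $V$ independently from $\pi_r$. By Lemma 4, the two laws of one observed cycle are within distance $(Cw/J)^{J/2}\le n^{-2+o(1)}$. The total variation distance between the laws of the sample therefore tends to zero.

Put $\nu_r=\{(w+1)\delta_0+w\pi_r\}/(2w+1)$. Then

$$W_1(\nu_0,\nu_1)\ge2^{-w-1}/3\ge c\log\ell/\ell.$$

Under hypothesis $r$, writing $W_1$ as the $\mathbb L_1$ distance between distribution functions gives $\mathbb E\,W_1(\mu_x,\nu_r)\le C\sqrt{w/n}$, which is negligible. An estimator with risk below a sufficiently small multiple of $\log\ell/\ell$ would thus give a test whose error probabilities sum to less than $1/2$. This is impossible for large $n$. □

Finally, we justify the comparison made after Theorem 5, by the quadrature argument used in Wu and Yang (2020). Let $\zeta$ be a $(1,k)$-rule with $k=\lceil4\ell/\log\ell\rceil$, and put $a=1/(2\sqrt k)$. Compare independent copies of $a\zeta$ at level $\sigma_-$ with the zero signal at level $(\sigma_-^2+a^2)^{1/2}$. By Lemma 4, the laws of the samples are within distance $n(C/k)^{k/2}\to0$. Since $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4=3$, the two signal laws are at Wasserstein distance $a\,\mathbb E|\zeta|\ge a/\sqrt3$, which has order $(\log\log n/\log n)^{1/2}$.
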